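\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hn}{\mathcal{H}_0}
\newcommand{\Sh}{\hat{\mathcal{S}}}
\newcommand{\Xt}{\tilde{X}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\En}{\mathcal{E}}

\title{Selecting Locally Relevant Features in All Regions at Once\\ with Optimal Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local feature selection asks which features influence a response inside a given region of the feature space. Gimenez and Zou showed that knockoffs control the false discovery rate (FDR) in each of finitely many separated balls, fixed in advance. Under the same assumptions, we control the \emph{expected supremum} of the false discovery proportion over all boxes, of every position and size. Regions may therefore overlap, and may be chosen after seeing the data and the selections. We also find the exact cost of this guarantee. Suppose that $s$ of $d$ features act in a box of probability $\pi$ that restricts $k$ coordinates. At level $q$, the minimax threshold for recovering them, measured as half a squared local $z$-score, is
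\[
\log\frac ds+\frac{k\log d+\log(1/\pi)}{\lfloor qs\rfloor+1}.
\]
Our method attains this threshold without knowing $s$, $k$ or $\pi$, and no method can improve its leading constant. If $s$ diverges and $1/\pi$ is at most polynomial in $d$, protecting all boxes requires, to first order, no more signal than protecting one.
\end{abstract}

\section{Introduction}

Which of the features $X=(X_1,\dots,X_d)$ affect a response $Y$ can depend on the value of $X$. A genetic variant, for instance, may matter only among carriers of another variant. The subpopulation in which it matters is rarely known beforehand. An analyst will usually examine many subpopulations and report those with the most interesting findings, so a useful error guarantee has to survive this search.

\citet{GZ} formalized local feature selection with the knockoff framework \citep{BC,CFJL}. Given a radius $r$ and centers $z_1,\dots,z_L$ at least $2r$ apart, their method selects a set of features for each ball $B(z_l,r)$. Their Theorem~3.1 bounds the local false discovery proportion (FDP) as follows:
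\begin{equation}\label{eq:old}
\max_{l\le L}\ \E\big[\FDP^r(z_l)\big]\le q .
\end{equation}
The maximum is outside the expectation, so \eqref{eq:old} does not protect a ball that is reported because of what was found in it.

The closest later work is that of \citet{SS} and the adaptive local knockoff filter of \citet{GSSS}. There, subgroups may be learned from a masked version of the data, in which individual entries are randomly exchanged with their knockoffs. The FDR is then controlled for the pooled list of feature--subgroup discoveries. The subgroups cannot be revised after unmasking, and a pooled rate does not bound the error within a subgroup.

Other forms of simultaneous inference address related questions. \citet{KR} and \citet{LMG} bound the FDP of many knockoff selection sets at once, for one fixed family of global null hypotheses. \citet{BB} control an average error over selected families. The closure principle of \citet{Xu} characterizes procedures that control an expected loss, but leaves their statistics and power to be worked out in each problem. Sharp signal thresholds are known for multiple testing in a single Gaussian sequence \citep{ACR}, and for detecting whether many sequences share a signal on an unknown interval \citep{CW}. The latter paper shows that aligned signals can make the search for the interval inexpensive. It concerns a global test, whereas we must identify the features.

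\paragraph{Our Contributions}
We replace \eqref{eq:old} by
\begin{equation}\label{eq:new}
\E\Big[\sup_{\text{all boxes }B}\FDP(B)\Big]\le q
\end{equation}
(Theorem~\ref{thm:valid}). This holds in finite samples, for any law of $Y$ given $X$, with one draw of ordinary knockoffs and any importance scores. Our main result, Theorem~\ref{thm:sharp}, gives the exact minimax signal threshold under \eqref{eq:new} and a procedure that attains it. The lower bound applies to all procedures, whether or not they use knockoffs. Along the way we turn global knockoffs into exact knockoffs for the law of $X$ conditioned on any box, a task that \citet{GZ} regarded as generally intractable.

\section{Regional Null Features and Uniform False Discovery Rate}

\paragraph{Preliminaries}
Let $[d]=\{1,\dots,d\}$. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The vector $X$ takes values in a product $\mathcal X$ of Borel subsets of $\mathbb R$, so discrete features are allowed. Regions are implicitly intersected with $\mathcal X$, and $\pi(A)=\PP(X\in A)$. We fix a version $K(\cdot\mid x)$, $x\in\mathcal X$, of the conditional law of $Y$. As usual for model-X knockoffs, the law of $X$ is known and $K$ is arbitrary.

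A \emph{box} is a product $B=\prod_jB_j$ of intervals. It \emph{restricts} coordinate $j$ if $B_j\ne\mathbb R$. Every sup-norm ball $B(z,r)$ is a box.

\paragraph{Regional Null Features}
A feature is irrelevant in a region if changing it within that region has no effect on the response.

\begin{definition}
For $A\subset\mathcal X$, we write $j\in\Hn(A)$ if $K(\cdot\mid x)=K(\cdot\mid x')$ for all $x,x'\in A$ that differ only in coordinate $j$.
\end{definition}

If $C\subset A$, then $\Hn(A)\subset\Hn(C)$. The $r$-local nulls of \citet{GZ} satisfy the same invariance along entire lines through $B(z,r)$, so they belong to $\Hn(B(z,r))$. Every error in their sense is thus an error in ours.

\paragraph{Uniform False Discovery Rate}
A procedure now returns a set $\Sh(B)\subset[d]$ for each box $B$.

\begin{definition}
The FDP in $B$ and the uniform FDR are
\[
\FDP(B)=\frac{|\Sh(B)\cap\Hn(B)|}{1\vee|\Sh(B)|},\qquad
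\mathrm{uFDR}=\E\Big[\sup_B\FDP(B)\Big].
\]
\end{definition}

For our procedure the supremum reduces to a countable one, and our lower bounds use only finite families of boxes.

If $\mathrm{uFDR}\le q$, then $\E[\FDP(\hat B)]\le q$ for every data-dependent box $\hat B$. Conversely, a guarantee for every data-dependent choice from a finite family covers the choice that maximizes the FDP. The supremum is therefore what unrestricted selection of a region demands. The bound also controls the pooled FDR over any data-dependent finite list of boxes, since the pooled FDP is a weighted average of their FDPs.

\section{Controlling Uniform FDR Through Restricted Knockoffs}

We first localize the knockoffs, then describe the selection step, and finally explain how to cover all boxes with optimal power.

\subsection{Restricting Knockoffs to a Box}

A knockoff of $X$ is a vector $\Xt$ such that the law of $(X,\Xt)$ is unchanged by exchanging $X_j$ and $\Xt_j$, for every $j$, and such that $\Xt$ is independent of $Y$ given $X$ \citep{CFJL}. We draw one knockoff for each observation, independently.

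\emph{Importance scores} $(T_j,\tilde T_j)_{j\le d}$ are functions of the data with the following property: exchanging column $j$ with its knockoff exchanges $T_j$ with $\tilde T_j$ and leaves the other scores unchanged. Put $W_j=T_j-\tilde T_j$. The knockoff+ filter at level $q$ selects $\{j:W_j\ge t\}$ for the smallest positive $t\in\{|W_1|,\dots,|W_d|\}$ such that
\[
1+\#\{j:W_j\le-t\}\le q\,\#\{j:W_j\ge t\}.
\]
If there is no such $t$, it selects nothing.

\citet{GZ} apply this filter to the rows for which both $X_i$ and $\Xt_i$ lie in the region. We keep all rows in $I=\{i:X_i\in C\}$ and modify the knockoff instead.

\begin{definition}
The restriction of $\Xt$ to a box $C$ is the vector $\Xt^C$ with $\Xt^C_j=\Xt_j$ if $\Xt_j\in C_j$, and $\Xt^C_j=X_j$ otherwise.
\end{definition}

This is analogous to the rejection step of Metropolized knockoff sampling \citep{BCJW}, but needs no new sampling. Proposition~\ref{prop:coins} shows that $\Xt^C$ is an exact knockoff conditionally on $X\in C$.

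\subsection{The Selection Procedure}

A \emph{catalog} is a countable family $\mathcal C$ of boxes with weights $w(C)>0$ that sum to at most one. It does not depend on the data. Fix $q\in(0,1)$ and $\eta\in(0,1/2]$. For $m\in[d]$ and $C\in\mathcal C$, set
\[
\alpha=q\eta,\qquad \gamma=q(1-\eta),\qquad v_m=\lfloor\gamma m\rfloor+1,\qquad
\delta_m=\frac{\alpha\,w(C)}{m(m+1)} .
\]
Either of the next two rules produces candidate sets $R_m(C)$ from the local data $(X_i,\Xt_i^C,Y_i)_{i\in I}$. If $I$ is empty, all candidate sets are empty.

\paragraph{Score rule}
Compute any importance scores. List the features with $W_j\neq0$ by decreasing $|W_j|$, breaking ties by index. Let $b_m$ be the largest integer $b\ge0$ with
\[
\PP\big(\Bin(v_m+b-1,1/2)\ge v_m\big)\le\delta_m .
\]
The set $R_m(C)$ contains the features with $W_j>0$ that are preceded by fewer than $b_m$ negative statistics. For a single $m$ this is the rule of \citet{JS}.

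\paragraph{Entrywise rule}
Let $D_{ij}=(X_{ij}-\Xt^C_{ij})/2$. With the convention $0/0=0$, put
\[
Z_j=\frac{\sum_{i\in I}D_{ij}Y_i}{\big(\sum_{i\in I}D_{ij}^2Y_i^2\big)^{1/2}},\qquad
p_j=\min\{1,2e^{-Z_j^2/2}\}.
\]
Let $t_m\in(0,1)$ solve $\PP(\Bin(d,t_m)\ge v_m)=\delta_m$, and set $R_m(C)=\{j:p_j\le t_m\}$. This binomial calibration is that of \citet{GR}. The rule uses the exchangeability of individual entries, as do \citet{SS} and \citet{GSSS}.

\begin{algorithm}[ht]
\caption{Uniform Local Knockoff Selection}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} data, one draw of knockoffs, catalog $(\mathcal C,w)$, parameters $q,\eta$, one of the two rules.
\STATE For $C\in\mathcal C$, define $R(C)$ as the union of the sets $R_m(C)$ that satisfy $|R_m(C)|\ge m$.
\STATE For a queried box $B$, let $B^\circ$ have the largest weight among the $C\in\mathcal C$ with $C\subset B$ and $\pi(C)\ge(1-\eta)\pi(B)>0$, with ties broken in a fixed order.
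\STATE {\bfseries Return:} $\Sh(B)=R(B^\circ)$, or $\emptyset$ if no such catalog box exists.
\end{algorithmic}
\end{algorithm}

A query requires statistics in one box only. Once $B^\circ$ is found, the entrywise statistics take $O(nd)$ operations.

\begin{theorem}\label{thm:valid}
Take any valid knockoffs, any $K$, any catalog and either rule. With probability at least $1-\alpha$,
\begin{equation}\label{eq:event}
|R(C)\cap\Hn(A)|\le\gamma\,|R(C)|\qquad\text{for all $C\in\mathcal C$ and all sets $A\supset C$.}
\end{equation}
Consequently Algorithm~\ref{alg} satisfies $\E[\sup_B\FDP(B)]\le q$.
\end{theorem}

In particular, the supremum over all centers and radii can be moved inside the expectation in \eqref{eq:old}. By \eqref{eq:event}, one may also report $R(C)$ for a region of any shape, using any catalog box $C$ inside it. The next result shows that the score rule loses little against the usual filter when there are many discoveries.

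\begin{proposition}\label{prop:compare}
Suppose that the knockoff+ filter at level $q'<\gamma$, applied to the scores computed in $C$, selects $m\geq1$ features. If $m(\gamma-q')^2\ge4\gamma\log(1/\delta_m)$, then the set $R(C)$ of the score rule contains all of them.
\end{proposition}

\subsection{A Catalog with Optimal Power}

Let $Q_j$ be the quantile function of $X_j$. A \emph{code} consists of a set $J\subset[d]$ and, for each $j\in J$, integers $\ell_j\ge1$, $a_j\ge0$ and $g_j\ge1$ with $a_j+g_j\le2^{\ell_j}$. It describes the box whose $j$th side is the convex hull of
\[
Q_j\big((a_j2^{-\ell_j},(a_j+g_j)2^{-\ell_j})\big)
\]
for $j\in J$, and $\mathbb R$ for $j\notin J$. The weight of the code is
\begin{equation}\label{eq:weight}
2^{-|J|-1}\binom d{|J|}^{-1}\prod_{j\in J}\frac{2^{-\ell_j}}{\ell_j(\ell_j+1)\,g_j(g_j+1)} .
\end{equation}
These weights sum to at most one. The \emph{dyadic catalog} gives each box the total weight of its codes. Scale-dependent penalties and grids of this kind come from multiscale testing \citep{DS,W}.

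To discuss power we need a measure of signal strength. Fix $\kappa\ge10$. Write $f(x)=\int y\,K(dy\mid x)$, let $\E_B$ denote expectation given $X\in B$, and put $D_j=(X_j-\Xt_j^B)/2$.

\begin{definition}\label{def:energy}
Feature $j$ has \emph{energy at least $\En$} in $B$ if there are $\beta,\tau,\sigma>0$ with $n\pi(B)\beta^2\tau^2/(2\sigma^2)\ge\En$ such that:
\begin{enumerate}
\item[(i)] $f$ is finite on $B$, and the slopes $(f(x)-f(x'))/(x_j-x_j')$, over distinct $x,x'\in B$ that differ only in coordinate $j$, are all at least $\beta$ or all at most $-\beta$;
\item[(ii)] $\E_BD_j^2\ge\tau^2$, \ $\E_BD_j^4\le\kappa\tau^4$, \ $\E_B(D_jY)^2\le\sigma^2\tau^2$ \ and \ $\E_B(D_jY)^4\le\kappa\sigma^4\tau^4$.
\end{enumerate}
\end{definition}

The regression function need not be linear, and nothing is assumed about it outside $B$. For example, take $X\sim N(0,I_d)$ with the valid knockoff $\Xt=-X$, and a linear model in $B$ that explains a small share of the variance. The energy of an unrestricted feature is then about half its squared expected $z$-score in $B$.

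Call a box with restricted coordinates $J$ \emph{$\rho$-regular} if, on $\prod_{j\in J}B_j$, the law of $X_J$ lies between $1/\rho$ and $\rho$ times the product of its marginals. This holds with $\rho=1$ if $|J|=1$ or if these coordinates are independent. The dependence among the other features is unconstrained.

Given $k,\rho,s,\pi$ and the law of $(X,\Xt)$, define the worst-case power
\[
\Pow(\En)=\inf\ \E\,\frac{|\Sh(B)\cap S|}{s}.
\]
The infimum is over all $K$, all $\rho$-regular boxes $B$ that restrict $k$ coordinates and have $\pi(B)\ge\pi$, and all sets $S$ of $s$ features with energy at least $\En$ in $B$. An empty infimum equals $1$.

\begin{theorem}\label{thm:sharp}
Fix $q,\varepsilon\in(0,1)$, $k\ge1$, $\rho\ge1$ and $\kappa\ge10$. Let $d,s,\pi$ depend on $n$, and set
\[
\Gamma=k\log d+\log\frac1\pi,\qquad v=\lfloor qs\rfloor+1,\qquad \lambda=\log\frac ds+\frac\Gamma v .
\]
Assume that $d/s\to\infty$, $\pi\to0$ and $s\lambda=o(n\pi)$.
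\begin{enumerate}
\item[(a)] Run Algorithm~\ref{alg} with the dyadic catalog, the entrywise rule and $\eta=1/(2+\log d)$. If $s\to\infty$, or if $qs$ is never an integer, then $\Pow((1+\varepsilon)\lambda)\to1$ for every sequence of feature laws and valid knockoffs.

The condition on $s$ can be dropped for the variant that uses $\gamma=q$ and, with probability $\eta/(1+\eta)$, reports nothing in any box. This variant also has $\mathrm{uFDR}\le q$.

\item[(b)] Let $X\sim N(0,I_d)$, with energy defined through $\Xt=-X$. Every procedure, possibly randomized, that has $\mathrm{uFDR}\le q$ for all $K$ satisfies $\limsup\Pow((1-\varepsilon)\lambda)<1$.

\item[(c)] In the setting of (b), fix in advance one box $B$ of probability $\pi$ that restricts $k$ coordinates. Suppose only that $\E[\FDP(B)]\le q$ for all $K$. Then the worst-case power in this box, at energy $(1-\varepsilon)\log(d/s)$, has limit superior less than $1$.
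\end{enumerate}
\end{theorem}

Parts (a) and (b) identify $\lambda$ as the minimax threshold. The term $\Gamma$ is the cost of searching over boxes. It is divided by $v$ because a list of $s$ features exceeds FDP $q$ only when $v$ of them are false in the same box.

Suppose that $s\to\infty$ and $\log(1/\pi)=O(\log d)$. Considering $s\le\sqrt d$ and $s>\sqrt d$ separately shows that $s\log(d/s)/\log d\to\infty$, so $\lambda\sim\log(d/s)$. By (c), Algorithm~\ref{alg} then has the same threshold as the best procedure that is told the box and controls only the FDR in that box.

\section{Examples}

The following examples are analytic.

\paragraph{Choosing a ball invalidates the pointwise guarantee}
Let $d=\lceil1/q\rceil$. Let $X,\Xt,Y$ be independent, with $X,\Xt$ uniform on $[0,1]^d$ and $Y$ standard normal. Run the method of \citet{GZ} on $L$ disjoint balls in the cube, with $T_j=|\sum_iX_{ij}Y_i|$ summed over the retained rows, and $\tilde T_j$ defined likewise. Condition on which rows each ball retains. In each nonempty ball, all $W_j$ are positive with probability $2^{-d}$, independently across balls. When this happens, all $d$ features are falsely selected. Hence
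\[
\liminf_{n\to\infty}\E\Big[\max_l\FDP^r(z_l)\Big]\ge1-(1-2^{-d})^L,
\]
which tends to $1$ with $L$. In this example a ball of probability $\pi$ retains $n\pi^2$ rows on average. Restricted knockoffs retain $n\pi$.

\paragraph{Few signals}
Suppose that $Y$ depends on only $s$ features, where $qs<1-q$. A nonempty knockoff+ selection has at least $1/q$ elements, so its FDP is at least $1-qs$. By \eqref{eq:old}, its power is at most $q/(1-qs)<1$, however strong the signal. For $s=1$ and $q=0.1$ this bound is $1/9$. Under the conditions of Theorem~\ref{thm:sharp}(a), our power tends to $1$.

\paragraph{The size of the threshold}
Take $q=0.1$, $k=1$ and $\pi=d^{-1/2}$. For $s=5$, $15$ and $55$, the ratio $\lambda/\log d$ tends to $2.5$, $1.75$ and $1.25$. A Bonferroni correction over boxes would add all of $\Gamma$ to the threshold, giving $2.5$ in each case.

\section{Theoretical Analysis of Uniform FDR}

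We state the intermediate results here and deduce the two theorems. The remaining proofs are in Appendix~\ref{app}.

\paragraph{Restricted Exchangeability}
For a box $C$, let $\mathcal M$ consist of $I$, the responses $(Y_i)_{i\in I}$, and the unordered pairs $\{X_{ij},\Xt^C_{ij}\}$ for $i\in I$ and $j\in[d]$.

\begin{proposition}\label{prop:coins}
Let $\pi(C)>0$.
\begin{enumerate}
\item[(i)] Conditionally on $X\in C$, the vector $\Xt^C$ is a knockoff of $X$.
\item[(ii)] Given $\mathcal M$, the signs of the nonzero $D_{ij}$ with $i\in I$ and $j\in\Hn(C)$ are independent and uniform.
\item[(iii)] Given $(|W_j|)_{j\le d}$, the signs of the nonzero $W_j$ with $j\in\Hn(C)$ are independent and uniform.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
We first show that both rules satisfy
\begin{equation}\label{eq:cert}
\PP\big(|R_m(C)\cap\Hn(C)|\ge v_m\big)\le\delta_m .
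\end{equation}
This is trivial if $\pi(C)=0$, so assume $\pi(C)>0$.

For the score rule, list the null signs in order and extend the list with independent fair signs. If $R_m(C)$ contains $v_m$ nulls, then at least $v_m$ of the first $v_m+b_m-1$ signs are positive. Proposition~\ref{prop:coins}(iii) and the definition of $b_m$ give \eqref{eq:cert}.

For the entrywise rule, $p_j$ depends only on $\mathcal M$ and the signs in column $j$. By Proposition~\ref{prop:coins}(ii), the null $p_j$ are independent given $\mathcal M$. Hoeffding's inequality gives $\PP(p_j\le t\mid\mathcal M)\le t$ for each of them. The number of nulls in $R_m(C)$ is therefore stochastically dominated by $\Bin(d,t_m)$, which proves \eqref{eq:cert}.

The bounds $\delta_m$ sum to at most $\alpha$ over $m$ and $C$. Thus, with probability at least $1-\alpha$, every $R_m(C)$ contains at most $v_m-1\le\gamma m$ elements of $\Hn(C)$. For a fixed $C$, the candidate sets are totally ordered by inclusion. A nonempty $R(C)$ therefore equals some $R_m(C)$ with $|R_m(C)|\ge m$. Since $\Hn(A)\subset\Hn(C)$, we obtain \eqref{eq:event}.

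Finally, $\FDP(B)$ depends on $B$ only through $(B^\circ,\Hn(B))$, which takes countably many values. The supremum is measurable, and its expectation is at most $\gamma+\alpha=q$.
\end{proof}

\paragraph{Power in Finite Samples}
For the dyadic catalog, write $\Lambda(B)=\log(1/w(B^\circ))$.

\begin{proposition}\label{prop:cost}
There is an absolute constant $c$ with the following property. If $B$ restricts $k\ge1$ coordinates and $\pi(B)>0$, then $B^\circ$ exists and
\[
\Lambda(B)\le\log\binom dk+ck\log\frac{2k}{\eta\,\pi(B)} .
\]
If $B$ is also $\rho$-regular, then
\[
\Lambda(B)\le\log\binom dk+\log\frac1{\pi(B)}+ck\log\Big(\frac{k\rho}{\eta}\log\frac e{\pi(B)}\Big).
\]
\end{proposition}

The next bound holds for every feature law and every box of positive probability.

\begin{proposition}\label{prop:power}
Let $S$ be a set of $s$ features with energy at least $\En$ in $B$. Let $u>0$ satisfy $u+\sqrt{2\kappa\eta}<1$, and put $m=\lceil(1-u)s\rceil$. If
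\begin{equation}\label{eq:cond}
\frac{(1-u-\sqrt{2\kappa\eta})^2}{1+u}\,\En\ \ge\ \log\frac{2ed}{v_m}+\frac{\Lambda(B)+\log(m(m+1)/\alpha)}{v_m},
\end{equation}
then the entrywise rule satisfies
\[
\E\,\frac{|\Sh(B)\cap S|}s\ge1-\frac1{u^3}\Big(\frac1\En+\frac{2\kappa}{n\pi(B)}\Big).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
By passing to subsequences, we may assume that $s$ is constant or tends to infinity. Fix $u>0$ so small that $(1+\varepsilon)(1-u)^3>1+u$. If $s$ is constant, require also $u<1/s$.

We have $\eta\to0$ and $\gamma\to q$. If $s\to\infty$, then $v_m/v\to1-u$. If $s$ is constant, then $m=s$, and $v_m=v$ eventually because $qs$ is not an integer.

Since $v_m\ge\gamma m\ge\gamma(1-u)s$, we have
\[
\log(2ed/v_m)\le\log(d/s)+O(1),\qquad \log(m(m+1))/v_m=O(1).
\]
Proposition~\ref{prop:cost} gives $\Lambda(B)+\log(1/\alpha)\le(1+o(1))\Gamma$, uniformly over the boxes in the definition of $\Pow$. As $\lambda\to\infty$, the right side of \eqref{eq:cond} is at most $(1+o(1))\lambda/(1-u)$. By the choice of $u$, condition \eqref{eq:cond} eventually holds with $\En=(1+\varepsilon)\lambda$. Proposition~\ref{prop:power} and $n\pi\to\infty$ give the claim.

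The proofs of \eqref{eq:event} and Proposition~\ref{prop:power} apply to any $\gamma\in(0,1)$. For the variant with $\gamma=q$ we have $v_s=v$ exactly, so no condition on $qs$ is needed. It abstains with vanishing probability, and its uniform FDR is at most $(q+q\eta)/(1+\eta)=q$.
\end{proof}

\paragraph{Least Favorable Models}
From now on, $X\sim N(0,I_d)$. Split $[d]$ into a set $G$ of size $\lfloor d/2\rfloor$ and its complement $F$. Boxes will restrict $k$ coordinates in $G$ and have probability $\pi$. For a sequence $0<a\le\lambda$, define $\beta>0$ by $a=n\pi\beta^2/2$. Our assumptions give $s\beta^2\to0$.

Fix $S_0\subset F$. For $V\subset F\setminus S_0$ with $|S_0|+|V|\le s$, let $P_{B,V}$ be the law of the sample when
\[
Y=\beta\sum_{j\in S_0}X_j+Y',\qquad
Y'=\begin{cases}\beta\sum_{j\in V}X_j+\sqrt{1-|V|\beta^2}\;\zeta,&X\in B,\\ \zeta,&X\notin B,\end{cases}
\]
where $\zeta$ is standard normal and independent of $X$. Write $P_0$ for the law with $V=\emptyset$, and $L_{B,V}=dP_{B,V}/dP_0$.

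Suppose that $|S_0|+|V|=s$ and $j\in S_0\cup V$. Then $D_j=X_j$, and the slope of $f$ in $B$ is $\beta$. Given $X\in B$, the pair $(X_j,Y)$ is centered Gaussian with covariance tending to the identity. Take $\tau=1$ and $\sigma^2=\E_B(X_jY)^2\to1$. Since $\E_BX_j^4=3$ and $\E_B(X_jY)^4\to9<\kappa$, we conclude that
\begin{equation}\label{eq:member}
\text{every feature in $S_0\cup V$ has energy at least $(1-o(1))a$ in $B$.}
\end{equation}

Let $\mathcal G_U$ be the $\sigma$-field generated by $(X_{iG},X_{iU},Y_i')_{i\le n}$.

\begin{lemma}\label{lem:lr}
Fix $t\in(0,1)$. For large $n$, the following hold for all boxes and sets as above:
\begin{enumerate}
\item[(i)] $\E_0[L_{B,V}\mid\mathcal G_U]=L_{B,V\cap U}$ for every $U\subset F$;
\item[(ii)] $\E_0L_{B,V}^{1+t}\le\exp\{t(1+2t)a|V|\}$;
\item[(iii)] $\E_0[L_{B,V}L_{B',V'}]\le\exp\{2n\,\pi(B\cap B')\,\beta^2|V\cap V'|\}$.
\end{enumerate}
\end{lemma}

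On each axis in $G$, choose $\lfloor\pi^{-1/k}\rfloor$ disjoint intervals of probability $\pi^{1/k}$. Let $\mathcal F$ be the family of boxes that restrict exactly $k$ coordinates of $G$, each to one of these intervals. The next result shows that a group of extra signals can be hidden in one of these boxes.

\begin{proposition}\label{prop:hide}
Assume that $\liminf\Gamma/(v\lambda)>0$, and put $a=(1-\varepsilon/2)\lambda$. Fix $t\in(0,1)$ with
\begin{equation}\label{eq:t}
(1+2t)(1-\varepsilon/2)\le1-\varepsilon/4,\qquad(1+2t)(1-\varepsilon/4)<1 .
\end{equation}
Let $h$ be an integer with $1\le h\le\min\{s,(1+2t)v\}$, and let $|S_0|=s-h$. Let $\bar P$ be the average of $P_{B,V}$ over $B\in\mathcal F$ and over all $h$-element sets $V\subset F\setminus S_0$. Then the total variation distance between $\bar P$ and $P_0$ tends to zero.
\end{proposition}

In the next two proofs, any randomization of the procedure is included in the data. This does not change the likelihood ratios. We count only globally null features as errors, so the lower bounds also hold with the definition of local nulls in \citet{GZ}.

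\begin{proof}[Proof of Theorem~\ref{thm:sharp}(c)]
Relabel the coordinates so that $B$ restricts coordinates in $G$. Suppose that the worst-case power tends to $1$ along a subsequence. Take $S_0=\emptyset$ and $a=(1-\varepsilon/2)\log(d/s)$, and draw $V$ uniformly among the $s$-element subsets of $F$. By \eqref{eq:member}, the power assumption applies to each $P_{B,V}$.

Choose a constant $M>k+1$ with $q_1:=q/(1-(k+1)/M)<1$. At most $s+k\le(k+1)s$ features are globally non-null. FDR control therefore gives $P_{B,V}(|\Sh(B)|>Ms)\le q_1$.

Choose $t\in(0,1)$ with $(1+2t)(1-\varepsilon/2)<1-t$, and let
\[
A_V=\big\{|\Sh(B)|\le Ms,\ |\Sh(B)\cap V|\ge(1-t)s\big\}.
\]
The power assumption and Markov's inequality give $\E_VP_{B,V}(A_V)\ge1-q_1-o(1)$.

Under $P_0$, the data are independent of $V$. Generate $V$ by $s$ draws without replacement. Any $i$ specified draws all fall in a given set of size at most $Ms$ with probability at most $(2Ms/d)^i$. Hence $\E_VP_0(A_V)\le2^s(2Ms/d)^{(1-t)s}$ for large $n$. H\"older's inequality and Lemma~\ref{lem:lr}(ii) yield
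\[
\big(\E_VP_{B,V}(A_V)\big)^{(1+t)/t}\le e^{(1+2t)as}\,2^s\,(2Ms/d)^{(1-t)s}\longrightarrow0,
\]
by the choice of $t$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Suppose that $\Pow((1-\varepsilon)\lambda)\to1$ along a subsequence. Refine it so that $\Gamma/(v\lambda)\to\theta\in[0,1]$, and so that $s$ is constant or tends to infinity.

If $\theta=0$, then eventually $(1-\varepsilon)\lambda\le(1-\varepsilon/2)\log(d/s)$. This contradicts (c) with $\varepsilon/2$ in place of $\varepsilon$.

If $\theta>0$, choose $t$ satisfying \eqref{eq:t} and $(1+t)q<1$. Take $h=v$ when $s$ is constant, and $h=\lceil(1+t)qs\rceil$ when $s\to\infty$. Proposition~\ref{prop:hide} applies, and $\liminf h/s>q$. Fix $u\in(0,1)$ so small that
\begin{equation}\label{eq:gap}
\liminf\Big(1-\frac{s-h}{(1-u)s}\Big)>q .
\end{equation}
Let $\Omega$ be the event that $|\Sh(B)|\ge(1-u)s$ for some $B\in\mathcal F$. By \eqref{eq:member} and the power assumption, $P_{B,V}(\Omega)\to1$ uniformly in $B$ and $V$. Thus $\bar P(\Omega)\to1$, and Proposition~\ref{prop:hide} gives $P_0(\Omega)\to1$.

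Under $P_0$, only the $s-h$ features in $S_0$ are globally non-null. On $\Omega$, the maximal FDP over $\mathcal F$ is therefore at least the quantity in parentheses in \eqref{eq:gap}. Its expectation eventually exceeds $q$, a contradiction.
\end{proof}

\section{Discussion}

One draw of knockoffs supports feature selection in all boxes at once, with a guarantee that survives any search over them. The cost of the search is shared among the discoveries in a box, and Theorem~\ref{thm:sharp} gives its exact first-order size.

The optimality statement is minimax and keeps $k$ fixed. Its lower bound uses independent Gaussian features and weak effects. For a particular correlated design, or when other features explain much of the response, different statistics may do better. For example, $Y_i$ can be replaced in $Z_j$ by any residual computed from $\mathcal M$, without changing the proof of Theorem~\ref{thm:valid}. Our guarantee concerns the full list reported for each box, so it does not cover arbitrary sublists formed by choosing a different partition for each feature. The exact threshold for boxes whose restricted coordinates are strongly dependent remains open.

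\begin{thebibliography}{99}

\bibitem[Abraham et~al.(2024)]{ACR}
Abraham, K., Castillo, I., and Roquain, E. Sharp multiple testing boundary for sparse sequences. \emph{Annals of Statistics}, 52, 2024.

\bibitem[Barber and Cand\`es(2015)]{BC}
Barber, R.~F. and Cand\`es, E.~J. Controlling the false discovery rate via knockoffs. \emph{Annals of Statistics}, 43, 2015.

\bibitem[Bates et~al.(2021)]{BCJW}
Bates, S., Cand\`es, E., Janson, L., and Wang, W. Metropolized knockoff sampling. \emph{Journal of the American Statistical Association}, 116, 2021.

\bibitem[Benjamini and Bogomolov(2014)]{BB}
Benjamini, Y. and Bogomolov, M. Selective inference on multiple families of hypotheses. \emph{Journal of the Royal Statistical Society, Series B}, 76, 2014.

\bibitem[Cand\`es et~al.(2018)]{CFJL}
Cand\`es, E., Fan, Y., Janson, L., and Lv, J. Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{Journal of the Royal Statistical Society, Series B}, 80, 2018.

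\bibitem[Chan and Walther(2015)]{CW}
Chan, H.~P. and Walther, G. Optimal detection of multi-sample aligned sparse signals. \emph{Annals of Statistics}, 43, 2015.

\bibitem[D\"umbgen and Spokoiny(2001)]{DS}
D\"umbgen, L. and Spokoiny, V.~G. Multiscale testing of qualitative hypotheses. \emph{Annals of Statistics}, 29, 2001.

\bibitem[Gablenz et~al.(2026)]{GSSS}
Gablenz, P., Sesia, M., Sun, T., and Sabatti, C. Searching for local associations while controlling the false discovery rate. \emph{Journal of the American Statistical Association}, 2026. doi:10.1080/01621459.2026.2616856.

\bibitem[Gimenez and Zou(2019)]{GZ}
Gimenez, J.~R. and Zou, J. Discovering conditionally salient features with statistical guarantees. \emph{International Conference on Machine Learning}, PMLR 97:2290--2298, 2019.

\bibitem[Guo and Romano(2007)]{GR}
Guo, W. and Romano, J.~P. A generalized Sidak--Holm procedure and control of generalized error rates under independence. \emph{Statistical Applications in Genetics and Molecular Biology}, 6, 2007.

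\bibitem[Janson and Su(2016)]{JS}
Janson, L. and Su, W. Familywise error rate control via knockoffs. \emph{Electronic Journal of Statistics}, 10, 2016.

\bibitem[Katsevich and Ramdas(2020)]{KR}
Katsevich, E. and Ramdas, A. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \emph{Annals of Statistics}, 48, 2020.

\bibitem[Li et~al.(2024)]{LMG}
Li, J., Maathuis, M.~H., and Goeman, J.~J. Simultaneous false discovery proportion bounds via knockoffs and closed testing. \emph{Journal of the Royal Statistical Society, Series B}, 86, 2024.

\bibitem[Sesia and Sun(2022)]{SS}
Sesia, M. and Sun, T. Individualized conditional independence testing under model-X with heterogeneous samples and interactions. arXiv:2205.08653, 2022.

\bibitem[Walther(2010)]{W}
Walther, G. Optimal and fast detection of spatial clusters with scan statistics. \emph{Annals of Statistics}, 38, 2010.

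\bibitem[Xu et~al.(2025)]{Xu}
Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A., and Goeman, J. Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517, 2025.

\end{thebibliography}

\appendix

\section{Proofs}\label{app}

Let $X^{(j)}$ be $X$ with its $j$th coordinate replaced by $\Xt_j$. It has the same law as $X$. For a box $C$, define
\[
E_j(C)=\{X\in C,\ X^{(j)}\in C\}.
\]
This event is invariant under the exchange $\mathrm{sw}_j$ of $X_j$ and $\Xt_j$.

\subsection{Proof of Proposition~\ref{prop:coins}}

Let $\Psi(X,\Xt)=(X,\Xt^C)$. This map acts separately on each coordinate pair. On $E_j(C)$ it leaves the $j$th pair unchanged, so $\mathrm{sw}_j\circ\Psi=\Psi\circ\mathrm{sw}_j$ there. For bounded measurable $\phi$, exchangeability and the invariance of $E_j(C)$ give
\[
\E[\phi(\mathrm{sw}_j\Psi(X,\Xt))\one_{E_j(C)}]=\E[\phi(\Psi(X,\Xt))\one_{E_j(C)}].
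\]
On $\{X\in C\}\setminus E_j(C)$ we have $\Xt_j^C=X_j$, so $\mathrm{sw}_j\circ\Psi=\Psi$. Adding the two parts shows that the law $\nu$ of $(X,\Xt^C)$ given $X\in C$ is invariant under $\mathrm{sw}_j$.

Since $\Xt^C$ is a function of $(X,\Xt)$, the law of $(X,\Xt^C,Y)$ given $X\in C$ is $\nu(dx,d\tilde x)K(dy\mid x)$. This proves (i).

The measure $\nu$ is concentrated on $C\times C$. For $j\in\Hn(C)$, the exchange therefore leaves $K(\cdot\mid x)$ unchanged, and so preserves the joint law including $Y$. Given $I$, the local rows are independent with this law. Hence their distribution is invariant under exchanging any set of entries $(i,j)$ with $i\in I$ and $j\in\Hn(C)$.

Exchange each such entry according to an independent fair coin. This preserves the distribution and fixes $\mathcal M$, while multiplying the corresponding $D_{ij}$ by independent fair signs. This proves (ii). Using one coin for each null column fixes all $|W_j|$ and multiplies the null $W_j$ by independent fair signs. This proves (iii). \qed

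\subsection{Proof of Proposition~\ref{prop:compare}}

Let $t$ be the knockoff+ threshold and $b=1+\#\{j:W_j\le-t\}$. Then $b\le q'm<\gamma m<v_m$. For $x>y\ge0$, the ratio $(x-y)^2/(x+y)$ increases in $x$ and decreases in $y$. Adding one trial and applying Hoeffding's inequality gives
\[
\PP\big(\Bin(v_m+b-1,1/2)\ge v_m\big)
\le\exp\Big\{-\frac{(v_m-b)^2}{2(v_m+b)}\Big\}
\le\exp\Big\{-\frac{m(\gamma-q')^2}{4\gamma}\Big\}\le\delta_m .
\]
Thus $b_m\ge b$. Each of the $m$ selected features is preceded by at most $b-1$ negative statistics, so it lies in $R_m(C)$. In particular $|R_m(C)|\ge m$, and $R_m(C)\subset R(C)$. \qed

\subsection{Proof of Proposition~\ref{prop:cost}}

Let $J$ be the set of restricted coordinates, and put $\pi_j=\PP(X_j\in B_j)\ge\pi(B)$. The set $\{u\in(0,1):Q_j(u)\in B_j\}$ is an interval of length $\pi_j$. Round its endpoints inward to a grid of mesh $h_j=2^{-\ell_j}<\pi_j/2$. This gives a code for a box $C\subset B$ with
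\[
\PP(X_j\in B_j\setminus C_j)\le2h_j,\qquad 1\le g_j\le\pi_j/h_j .
\]
If $\pi(B\setminus C)\le\eta\pi(B)$, then $B^\circ$ exists because the weights are summable, and $w(B^\circ)$ is at least the weight \eqref{eq:weight} of this code.

For the first bound, choose $h_j\in(\eta\pi(B)/(4k),\,\eta\pi(B)/(2k)]$. A union bound gives $\pi(B\setminus C)\le\eta\pi(B)$. Since $g_j\le2^{\ell_j}<4k/(\eta\pi(B))$, the claim follows from \eqref{eq:weight}.

For the second bound, put $\vartheta=\eta/(2k\rho^2)$ and choose $h_j\in(\vartheta\pi_j/2,\,\vartheta\pi_j]$. Regularity gives
\[
\pi(B\setminus C)\le\rho\cdot2k\vartheta\prod_{j\in J}\pi_j\le2k\vartheta\rho^2\,\pi(B)=\eta\pi(B).
\]
It also gives $\prod_{j\in J}\pi_j\ge\pi(B)/\rho$. Consequently
\[
\prod_{j\in J}2^{\ell_j}\le\Big(\frac2\vartheta\Big)^k\frac\rho{\pi(B)},\qquad
g_j\le\frac2\vartheta,\qquad
\ell_j\le\log_2\frac2{\vartheta\,\pi(B)} .
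\]
Substituting these in \eqref{eq:weight} proves the bound. \qed

\subsection{Proof of Proposition~\ref{prop:power}}

In this proof write $C=B^\circ$ and $\pi=\pi(B)$. Fix $j\in S$, with $\beta,\tau,\sigma$ as in Definition~\ref{def:energy}. Replacing $Y$ by $-Y$ does not change $p_j$, so we may assume that the slopes are positive. Put
\[
\Delta=(X_j-\Xt_j)/2,\qquad \xi=\Delta\,Y\,\one_{E_j(C)} .
\]
Then $Z_j=\sum_{i\le n}\xi_i/(\sum_{i\le n}\xi_i^2)^{1/2}$, where the $\xi_i$ are independent copies of $\xi$. Since $E_j(C)\subset E_j(B)$,
\[
\E\xi^2\le\pi\sigma^2\tau^2,\qquad\E\xi^4\le\pi\kappa\sigma^4\tau^4 .
\]
Conditional independence, exchangeability and the slope condition give
\[
\E\xi=\E[\Delta f(X)\one_{E_j(C)}]
=\tfrac12\E\big[\Delta\,(f(X)-f(X^{(j)}))\one_{E_j(C)}\big]
\ge\beta\,\E[\Delta^2\one_{E_j(C)}].
\]
On $E_j(B)\setminus E_j(C)$, one of $X$ and $X^{(j)}$ lies in $B\setminus C$. This event thus has probability at most $2\eta\pi$. By Cauchy--Schwarz,
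\[
\E[\Delta^2\one_{E_j(C)}]\ge\pi\tau^2-\sqrt{\pi\kappa\tau^4\cdot2\eta\pi}=\pi\tau^2(1-\sqrt{2\kappa\eta}).
\]
Two applications of Chebyshev's inequality now show that
\[
\sum_i\xi_i\ge n\pi\beta\tau^2(1-u-\sqrt{2\kappa\eta})
\quad\text{and}\quad
\sum_i\xi_i^2\le(1+u)n\pi\sigma^2\tau^2,
\]
except with probability at most $\chi:=1/(2u^2\En)+\kappa/(u^2n\pi)$. When both inequalities hold, $Z_j^2/2$ is at least the left side of \eqref{eq:cond}.

Next, $\delta_m\le\binom d{v_m}t_m^{v_m}\le(edt_m/v_m)^{v_m}$. Hence $\log(2/t_m)$ is at most the right side of \eqref{eq:cond}. It follows that $\PP(j\notin R_m(C))\le\chi$ for each $j\in S$.

By Markov's inequality, $|S\setminus R_m(C)|\le us$ with probability at least $1-\chi/u$. On this event $|R_m(C)|\ge m$, so $R_m(C)\subset\Sh(B)$. Therefore
\[
\E\,|S\setminus\Sh(B)|/s\le\chi+\chi/u\le2\chi/u ,
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:lr}}

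Under $P_0$, the variables $X_1,\dots,X_d,Y'$ are independent standard normals. Let $\varphi_c$ be the $N(0,c)$ density. Then
\[
L_{B,V}=\prod_{i:X_i\in B}\psi_V(X_i,Y_i'),\qquad
\psi_V(x,y)=\frac{\varphi_{1-|V|\beta^2}\big(y-\beta\sum_{j\in V}x_j\big)}{\varphi_1(y)} .
\]
Integrating out the coordinates in $V\setminus U$ is a Gaussian convolution, and turns $\psi_V$ into $\psi_{V\cap U}$. Since the rows are independent, this proves (i).

Put $r=\beta\sqrt{|V|}$. For $V\neq\emptyset$, the function $\psi_V$ is the density ratio between a standard bivariate normal law with correlation $r$ and the one with correlation $0$. The first has covariance eigenvalues $1\pm r$. The identity $\int\varphi_c^{1+t}\varphi_1^{-t}=c^{-t/2}(1+t-tc)^{-1/2}$, applied to both eigenvalues, gives
\begin{equation}\label{eq:renyi}
\E_0\psi_V^{1+t}=(1-r^2)^{-t/2}(1-t^2r^2)^{-1/2},\qquad 0<t\le1 .
\end{equation}
This also holds for $V=\emptyset$. The right side equals $1+t(1+t)r^2/2+O(r^4)$. As $r^2\le s\beta^2\to0$, it is eventually at most $1+t(1+2t)r^2/2$. The event $X\in B$ is independent of $(X_F,Y')$, so
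\[
\E_0L_{B,V}^{1+t}\le\big(1+\pi t(1+2t)r^2/2\big)^n\le\exp\{t(1+2t)a|V|\}.
\]
This proves (ii).

For (iii), put $U=V\cap V'$. Applying the convolution identity twice, and then \eqref{eq:renyi} with $t=1$, gives
\[
\E_0[\psi_V\psi_{V'}]=\E_0[\psi_V\psi_U]=\E_0\psi_U^2=\frac1{1-\beta^2|U|}\le1+2\beta^2|U|
\]
for large $n$. Since $\E_0\psi_V=\E_0\psi_{V'}=1$, each row contributes the factor $1+\pi(B\cap B')(\E_0[\psi_V\psi_{V'}]-1)$. Taking the $n$th power proves (iii). \qed

\subsection{Proof of Proposition~\ref{prop:hide}}

We use the classical truncated second moment method. Let $N=|\mathcal F|$ and $d'=|F\setminus S_0|$. Then
\[
N=\binom{\lfloor d/2\rfloor}k\lfloor\pi^{-1/k}\rfloor^k,\qquad \log N=\Gamma+O(1),
\]
and $d'\ge d/3$ for large $n$. The assumption on $\Gamma/(v\lambda)$ gives $h=O(v)=O(\Gamma/\lambda)=o(\Gamma)$.

Let $V,V'$ be independent uniform $h$-element subsets of $F\setminus S_0$, and put $L_B=\E_VL_{B,V}$. For every fixed set $U$,
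\begin{equation}\label{eq:contain}
\PP(U\subset V')\le(h/d')^{|U|}.
\end{equation}
We must show that $N^{-1}\sum_{B\in\mathcal F}L_B\to1$ in $L^1(P_0)$.

\paragraph{One box}
Fix $V$. Since $L_{B,V}$ is positive and $\mathcal G_V$-measurable, conditional expectations given $\mathcal G_V$ agree under $P_{B,V}$ and $P_0$. Lemma~\ref{lem:lr}(i) and \eqref{eq:contain} give
\[
\E_{B,V}[L_B\mid\mathcal G_V]=\E_{V'}L_{B,V\cap V'}\le\sum_{U\subset V}(h/d')^{|U|}L_{B,U}.
\]
Lemma~\ref{lem:lr}(i) also gives $\E_{B,V}L_{B,U}^t=\E_0L_{B,U}^{1+t}$ for $U\subset V$. We apply conditional Jensen's inequality, the subadditivity of $x\mapsto x^t$, and Lemma~\ref{lem:lr}(ii):
\begin{align*}
\E_0L_B^{1+t}=\E_V\,\E_{B,V}L_B^t
&\le\E_V\sum_{U\subset V}(h/d')^{t|U|}\,\E_0L_{B,U}^{1+t}\\
&\le\Big(1+\exp\big\{t\,[(1+2t)a-\log(d'/h)]\big\}\Big)^h .
\end{align*}
By \eqref{eq:t} and $d/s\to\infty$, for large $n$,
\[
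(1+2t)a-\log\frac{d'}h\le\Big(1-\frac\varepsilon4\Big)\lambda-\log\frac d{3s}\le\Big(1-\frac\varepsilon4\Big)\frac\Gamma v .
\]
Since $h\le(1+2t)v$, it follows that
\[
\E_0L_B^{1+t}\le2^h\exp\{t(1+2t)(1-\varepsilon/4)\Gamma\}.
\]
Now use the second inequality in \eqref{eq:t}, together with $h=o(\Gamma)$ and $\log N\sim\Gamma$. There is a constant $c>0$ such that, for large $n$ and all $B\in\mathcal F$,
\begin{equation}\label{eq:diag}
\E_0L_B^{1+t}\le N^{t(1-2c)} .
\end{equation}

\paragraph{Two boxes}
Two distinct boxes in $\mathcal F$ are either disjoint or together restrict at least $k+1$ coordinates. Hence $\pi(B\cap B')\le\pi^{1+1/k}$. Put $\omega=4a\pi^{1/k}$. By Lemma~\ref{lem:lr}(iii),
\[
\E_0[L_BL_{B'}]\le\E\,e^{\omega|V\cap V'|}=\E\prod_{j\in V}\big(1+(e^\omega-1)\one_{\{j\in V'\}}\big).
\]
Expanding the product and using \eqref{eq:contain} bounds this by
\[
\Big(1+\frac h{d'}(e^\omega-1)\Big)^h\le\exp\Big\{\frac{h^2\omega e^\omega}{d'}\Big\}.
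\]
We have $a\le\lambda\le2\Gamma$ and $\pi\to0$, so $\omega\le8\Gamma\pi^{1/k}=o(\log d)$. For large $n$, therefore, $e^\omega\le\sqrt d$ and $h\le\Gamma$. Thus
\[
\frac{h^2\omega e^\omega}{d'}\le24\,\Gamma^3\pi^{1/k}d^{-1/2}\le24\,\Gamma^3e^{-\Gamma/(2k)}\longrightarrow0 .
\]
We have shown that
\begin{equation}\label{eq:off}
\max_{B\ne B'}\E_0[L_BL_{B'}]\le1+o(1).
\end{equation}

\paragraph{Truncation}
Let $L_B'=L_B\one_{\{L_B\le N^{1-c}\}}$ and $L'=N^{-1}\sum_BL_B'$. By \eqref{eq:diag},
\[
\E_0(L_B-L_B')\le N^{-t(1-c)}\,\E_0L_B^{1+t}\le N^{-tc}\longrightarrow0 .
\]
In particular $\E_0L'\to1$. Moreover $\E_0(L_B')^2\le N^{1-c}$, so \eqref{eq:off} gives
\[
\E_0(L')^2\le N^{-c}+1+o(1).
\]
Hence $L'\to1$ in $L^2(P_0)$. The part removed by truncation tends to zero in $L^1(P_0)$. It follows that $d\bar P/dP_0=N^{-1}\sum_BL_B\to1$ in $L^1(P_0)$. \qed

\end{document}
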